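# Optimal Stopping with Linear Costs for Stochastically Monotone Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study undiscounted stopping problems with running costs for Markov chains and Hunt processes on the real line. Christensen and Sohr obtained an optimal threshold time under the hypothesis that an auxiliary function is monotone beyond its root. We consider stochastically monotone processes for which the durations, pay-offs and costs of upward passages have finite means. For these, the auxiliary function is monotone for all continuous concave non-decreasing pay-offs and all non-negative non-decreasing costs if and only if the mean speed of upward passage is non-increasing in the level. The same condition is necessary and sufficient for all these problems to be one-sided, and a non-increasing drift implies it. In continuous time the maximum representation is constructed instead of assumed. In discrete time, under a standard condition for the existence of optimal rules, the drift criterion also covers infinite passage times.

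**Keywords:** Optimal Stopping; Running Costs; Stochastic Monotonicity; Maximum Representation; Threshold Times.

**Subject Classifications:** 60G40; 62L15.

## 1 INTRODUCTION

When each observation has to be paid for, one would like to know whether it is optimal to stop at the first passage over a level. For diffusions this can be decided by the methods of [IP04, CPT12]. For general Markov processes on the line, Christensen and Sohr [CS20, Theorems 2.7 and 3.7] prove that a threshold time is optimal if an auxiliary function $f$ changes sign once and decreases from there on. In discrete time $f$ is built from ladder variables, and in continuous time from a maximum representation whose existence is assumed. They verify the hypothesis for random walks with concave pay-off and non-decreasing cost, and give a formula for $f$ for Lévy processes. Both steps use spatial homogeneity. Without it the ladder variables are rarely accessible, as [CI19, Sections 7.4 and 7.5] illustrate for the discounted problem.

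The aim of this article is to remove the hypothesis on $f$ for stochastically monotone processes, which may jump in both directions. We assume that upward passages have finite mean duration, pay-off and cost. Theorems 2.7 and 3.4 then state that every continuous concave non-decreasing pay-off and every non-negative non-decreasing cost give a one-sided problem, possibly with an infinite threshold, *if and only if* the mean speed of upward passage is non-increasing. In that case $f$ exists, is monotone and determines the threshold. The theorems apply more generally to the concave transforms of any continuous non-decreasing pay-off.

The condition on the speed holds whenever the drift is non-increasing, which can be checked without ladder variables. This extends the random walk theorem of [CS20] to classes of autoregressive, reflected and branching processes. In discrete time, Theorem 2.9 proves the drift criterion also when $f$ is undefined, under the basic integrability condition of [CS20]. Proposition 2.10 gives a converse for strictly increasing pay-offs and positive continuous costs.

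The usual way to exploit stochastic monotonicity is to assume that the one-step gain is monotone, see [OÖ16], and [NPYZ26, Proposition 2.1] for a recent result on discounted running rewards. A concave pay-off need not have a monotone one-step gain. We compare instead two copies of the process that are restarted after each passage, using the monotone coupling (see [Dal68]) and the cut criterion of [KN63]. The question which pay-offs are one-sided for a whole class of processes is modelled on [HLY14, LY19], which treat random walks and Lévy processes without running costs. Our verification argument follows [CS20]. The necessity proof uses the calibration idea of [Git79]; see [NM20] for the link between monotone indices and threshold rules.

## 2 DISCRETE STOPPING PROBLEM

Let $Y$ be a Markov chain with kernel $P$ on a closed set $E\subseteq\mathbb R$, and let $I$ be the convex hull of $E$. Let $\gamma:I\to\mathbb R$ be non-decreasing and $h:I\to[0,\infty)$ Borel. Put
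$$A_n=\sum_{i=1}^n h(Y_i),\qquad Z_n=\gamma(Y_n)-A_n,\qquad M_n=\max_{i\le n}Y_i .$$
Let $\mathcal T_x$ be the set of $\mathbb P_x$-a.s. finite stopping times with $\mathbb E_x(A_\tau+\gamma(Y_\tau)^-)<\infty$, and set
$$V(x)=\sup_{\tau\in\mathcal T_x}\mathbb E_xZ_\tau,\qquad S=\{x\in E: V(x)=\gamma(x)\}.$$
The problem is *one-sided* if $S$ is an upper subset of $E$ and, unless $S$ is empty, the first entry time into $S$ is optimal for every starting point. We write
$$\tau_y=\inf\{n\ge0:Y_n>y\},\qquad \sigma_y=\inf\{n\ge 0:Y_n\ge y\},\qquad\sigma_{-\infty}=0.$$

**Assumption 2.1.** For all $x\in E$ and $y\in\mathbb R$, $\ \mathbb E_x\big(\tau_y+|\gamma(Y_{\tau_y})|+A_{\tau_y}\big)<\infty$.

Under this assumption $E$ is unbounded above. Define
$$T(x,y)=\mathbb E_x\tau_y,\qquad R(x,y)=\mathbb E_xZ_{\tau_y}-\gamma(x).$$
A *passage* is a pair $(x,y)$ with $x\in E$, $y\ge x$ and $T(x,y)>0$. The last condition is automatic in discrete time. The *rate* of a passage is $m(x,y)=R(x,y)/T(x,y)$. For $a\in[-\infty,\infty)$ we call $m$ *decreasing on $[a,\infty)$* if
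$$m(x,y)\ge m(x',y')\quad\text{for all passages with } a\le x\le y\le x'\le y' .$$
For $a=-\infty$ we simply say *decreasing*. The auxiliary function of [CS20] is $f(x)=m(x,x)$. The identity in the next lemma is their ladder decomposition.

**Lemma 2.2.** *Under Assumption 2.1,*
$$R(x,y)=\mathbb E_x\sum_{0\le n<\tau_y}f(M_n).\tag{1}$$
*Hence $m$ is decreasing on $[a,\infty)$ if and only if $f$ is non-increasing on $E\cap[a,\infty)$.*

*Proof.* Split $Z_{\tau_y}-Z_0$ at the strict ascending ladder epochs, of which $\tau_y$ is one. The absolute values of the pieces sum to at most $\gamma(Y_{\tau_y})-\gamma(x)+A_{\tau_y}$. A piece starting at height $z$ has conditional mean $f(z)T(z,z)$ and mean length $T(z,z)$, and $M_n=z$ until it ends. This gives (1). So $m(x,y)$ is an average of $f$ over $E\cap[x,y]$, and the second claim follows. ∎

**Proposition 2.3.** *Let Assumption 2.1 hold, let $a\in[-\infty,\infty)$ and put $J=E\cap[a,\infty)$. Suppose that $f$ is non-increasing on $J$ and that*
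$$\mathbb E_xZ_{\sigma_a}\ge\gamma(x)\quad\text{for all }x\in E\setminus J.\tag{2}$$
*Then*
$$V(x)=\mathbb E_x\Big(Z_{\sigma_a}+\sum_{n\ge\sigma_a}f^+(M_n)\Big),\qquad S\cap J=D:=\{x\in J:f(x)\le0\}.\tag{3}$$
*If $D\neq\emptyset$, the first entry time into $D$ is optimal. In particular, the problem is one-sided if $f$ is non-increasing on $E$.*

*Proof.* Fix $x$ and $y>\max(a,x)$. Let $\eta\le\tau_y$ be a stopping time such that $Y_\eta\in J$ and $Z_\eta$ is integrable. By the strong Markov property, (1) and the monotonicity of $f$,
$$\mathbb E_x(Z_{\tau_y}-Z_\eta)=\mathbb E_x\sum_{\eta\le n<\tau_y}f\Big(\max_{\eta\le i\le n}Y_i\Big)\ge\mathbb E_x\sum_{\eta\le n<\tau_y}f(M_n),$$
with equality if $Y_\eta=M_\eta$. The expectations exist because $f$ is bounded below on $J\cap(-\infty,y]$ and $\mathbb E_x\tau_y<\infty$. Equality holds for $\sigma_a$, and subtracting gives
$$\mathbb E_xZ_\eta\le\mathbb E_x\Big(Z_{\sigma_a}+\sum_{\sigma_a\le n<\eta}f(M_n)\Big),\quad\text{with equality if }Y_\eta=M_\eta.\tag{4}$$

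Given $\tau\in\mathcal T_x$, let $\eta$ be the first time at or after $\tau\wedge\tau_y$ at which $Y\in J$. Then $\eta\le\tau_y$ and $Y_{\tau\wedge\tau_y}\le Y_\eta\le Y_{\tau_y}$. Moreover,
$$Z_{\tau\wedge\tau_y}\ge\min\{\gamma(x),\gamma(Y_\tau)\}-A_\tau ,$$
and this bound is integrable and independent of $y$. So $Z_\eta$ is integrable, and (2) yields $\mathbb E_xZ_{\tau\wedge\tau_y}\le\mathbb E_xZ_\eta$. Apply (4) and let $y\to\infty$. Fatou's lemma gives "$\le$" in the formula for $V$.

If $D\ne\emptyset$, choose $y\in D$ and let $\eta$ be the first entry time into $D$. Then (4) is an equality, and its sum contains exactly the positive terms. If $D=\emptyset$, take $\eta=\tau_y$ and let $y\to\infty$. This proves the formula for $V$ and the inclusion $D\subseteq S$. Finally, if $x\in J$ and $f(x)>0$, then $R(x,y)>0$ for some $y$, so $x\notin S$. ∎

If $f\ge0$ below $a$, then (2) follows from (1) by letting $y\uparrow a$. So Proposition 2.3 is a version of [CS20, Theorem 2.7] in the present setting. Our task is to establish its monotonicity hypothesis.

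The chain is *monotone* if $x\mapsto P(x,(b,\infty))$ is non-decreasing for every $b$. We fix a continuous non-decreasing reference pay-off $\psi:I\to\mathbb R$, the main case being $\psi(x)=x$. We say that $\psi$ has *non-increasing drift* if $P|\psi|<\infty$ and $P\psi-\psi$ is non-increasing on $E$.

The next lemma does not need Assumption 2.1. Terms containing $\rho^\infty$ are read as zero.

**Lemma 2.4.** *Let $Y$ be monotone, $\rho\in(0,1)$, and $x\le y\le x'\le y'$ with $x,x'\in E$. Write*
$$\langle W\rangle=\frac{\mathbb E_xW}{1-\mathbb E_x\rho^{\tau_y}},\qquad\langle W\rangle'=\frac{\mathbb E_{x'}W}{1-\mathbb E_{x'}\rho^{\tau_{y'}}}.$$

*(a) For every non-decreasing $g\ge0$,*
$$\Big\langle\sum_{n=1}^{\tau_y}\rho^ng(Y_n)\Big\rangle\le\Big\langle\sum_{n=1}^{\tau_{y'}}\rho^ng(Y_n)\Big\rangle' .$$

*(b) If $\psi$ has non-increasing drift, then for $b\in I$ with $b\ge y'$,*
$$\big\langle\rho^{\tau_y}(\psi(Y_{\tau_y}\wedge b)-\psi(x))\big\rangle\ge\big\langle\rho^{\tau_{y'}}(\psi(Y_{\tau_{y'}}\wedge b)-\psi(x'))\big\rangle'-\big(\psi(x')-\psi(x)\big).$$

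*Proof.* Let $Q(z,\cdot)$ be the quantile function of $P(z,\cdot)$. It takes values in $E$ and is non-decreasing in $z$. Put $r(z)=z$ for $z\le y$ and $r(z)=x$ for $z>y$, and define $r'$ in the same way from $x',y'$. Then
$$z\le z'\ \Longrightarrow\ r(z)\le r'(z').$$
Indeed, if $z'\le y'$ then $r(z)\le z\le z'=r'(z')$, and otherwise $r(z)\le y\le x'=r'(z')$.

With independent uniform variables $U_n$, set $\xi_0=x$, $\xi_0'=x'$ and
$$\xi_n=Q(r(\xi_{n-1}),U_n),\qquad\xi'_n=Q(r'(\xi'_{n-1}),U_n).$$
By induction $\xi_n\le\xi_n'$. The sequence $(\xi_n)_{n\ge1}$ is a concatenation of independent copies of $(Y_1,\dots,Y_{\tau_y})$ under $\mathbb P_x$. Summing a geometric series gives, for Borel $g\ge 0$,
$$\sum_{n\ge1}\rho^n\,\mathbb Eg(\xi_n)=\Big\langle\sum_{n=1}^{\tau_y}\rho^ng(Y_n)\Big\rangle,\tag{5}$$
and likewise for $\xi'$. This proves (a).

For (b), consider the non-negative variables
$$j_n=\psi(\xi_n)-\psi(r(\xi_n)),\quad j_n'=\psi(\xi'_n)-\psi(r'(\xi'_n)),\quad\delta_n=\psi(r'(\xi_n'))-\psi(r(\xi_n)).$$
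Since $\xi_n\le Q(x',U_n)$, the means $\mathbb Ej_n$ are bounded. We have $\delta_n+j_n'=\psi(\xi_n')-\psi(\xi_n)+j_n$, so the drift condition gives
$$\mathbb E\delta_n+\mathbb Ej_n'\le\mathbb E\delta_{n-1}+\mathbb Ej_n .$$
Hence $\sum_{n=1}^k\mathbb Ej_n'\le\delta_0+\sum_{n=1}^k\mathbb Ej_n$. Multiplying by $(1-\rho)\rho^k$ and summing over $k\ge1$, we get
$$\sum_{n\ge1}\rho^n\mathbb Ej_n'\le\delta_0+\sum_{n\ge1}\rho^n\mathbb Ej_n<\infty.$$
Let $g=(\psi-\psi(b))^+$. As $g(\xi_n)\le g(\xi_n')$, the inequality persists when $j_n$ and $j'_n$ are replaced by $j_n-g(\xi_n)$ and $j_n'-g(\xi_n')$. Now
$$j_n-g(\xi_n)=1_{\{\xi_n>y\}}\big(\psi(\xi_n\wedge b)-\psi(x)\big),$$
and similarly for $\xi'$. So (5) gives (b). ∎

Suppose that the pair $(\psi,0)$ satisfies Assumption 2.1. We call its rate the *speed*:
$$v(x,y)=\frac{\mathbb E_x\psi(Y_{\tau_y})-\psi(x)}{\mathbb E_x\tau_y}.$$

**Lemma 2.5.** *Let $Y$ be monotone and let $(\psi,0)$ satisfy Assumption 2.1. For passages $(x,y)$ and $(x',y')$ with $y\le x'$, non-decreasing $h\ge0$ and $b\ge y'$,*
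$$\frac{\mathbb E_xA_{\tau_y}}{T(x,y)}\le\frac{\mathbb E_{x'}A_{\tau_{y'}}}{T(x',y')},\qquad\frac{\mathbb P_x(Y_{\tau_y}>b)}{T(x,y)}\le\frac{\mathbb P_{x'}(Y_{\tau_{y'}}>b)}{T(x',y')}.\tag{6}$$
*If $\psi$ has non-increasing drift, then $v$ is decreasing.*

*Proof.* Multiply the inequalities of Lemma 2.4 by $1-\rho$ and let $\rho\uparrow1$. Part (a), with $g=h$ and $g=1_{(b,\infty)}$, gives (6). Part (b), followed by $b\uparrow\infty$, gives the last claim. ∎

By a *concave transform* of $\psi$ we mean a function $\Gamma\circ\psi$ with $\Gamma$ continuous, concave and non-decreasing.

**Lemma 2.6.** *Let $Y$ be monotone and let $(\psi,0)$ and $(\gamma,h)$ satisfy Assumption 2.1. Suppose that $h$ is non-decreasing and that $\gamma$ is a concave transform of $\psi$ on $I\cap[a,\infty)$. If $v$ is decreasing on $[a,\infty)$, then so is $m$.*

*Proof.* Take passages with $a\le x\le y\le x'\le y'$. For $b\ge x$ put
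$$p(b)=\frac{\mathbb P_x(Y_{\tau_y}>b)}{T(x,y)}-1_{\{b\ge x'\}}\frac{\mathbb P_{x'}(Y_{\tau_{y'}}>b)}{T(x',y')} .$$
On $[x,x')$ we have $p\ge0$. On $[x',y')$ the second term is constant, so $p$ is non-increasing there. On $[y',\infty)$ we have $p\le0$ by (6). Thus $p$ changes sign at most once, from plus to minus.

By Fubini's theorem, $\int_x^\infty p\,d\psi=v(x,y)-v(x',y')\ge0$. Together with the sign pattern of $p$, this gives
$$\int_x^sp\,d\psi\ge0\quad\text{for all }s\in[x,\infty].$$
On $[x,\infty)$ we have $d\gamma=k\,d\psi$, where $k\ge0$ is non-increasing: take the right derivative of $\Gamma$ composed with $\psi$. Each non-empty set $\{k>u\}$ is an interval with left endpoint $x$. Therefore
$$\frac{\mathbb E_x\gamma(Y_{\tau_y})-\gamma(x)}{T(x,y)}-\frac{\mathbb E_{x'}\gamma(Y_{\tau_{y'}})-\gamma(x')}{T(x',y')}=\int_x^\infty p\,d\gamma=\int_0^\infty\!\!\int_{\{k>u\}}p\,d\psi\,du\ge0 .$$
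The integrals converge absolutely by Assumption 2.1. Combining this with the first inequality in (6) yields $m(x,y)\ge m(x',y')$. ∎

Let $\mathcal C_\psi$ be the class of all pairs $(\gamma,h)$ that satisfy Assumption 2.1 and for which $\gamma$ is a concave transform of $\psi$ and $h\ge0$ is non-decreasing.

**Theorem 2.7.** *Let $Y$ be monotone and let $(\psi,0)$ satisfy Assumption 2.1. The following are equivalent.*

*(a) The problem is one-sided for every pair in $\mathcal C_\psi$.*

*(b) It is one-sided for $\gamma=\psi(\cdot\wedge b)$ and $h\equiv c$, for all $b\in E$ and $c>0$.*

*(c) The speed $v$ is decreasing, that is, $x\mapsto v(x,x)$ is non-increasing.*

*(d) The function $f$ is non-increasing for every pair in $\mathcal C_\psi$.*

*These statements hold if $\psi$ has non-increasing drift. When they hold, every pair in $\mathcal C_\psi$ has*
$$S=\{f\le0\},\qquad V(x)=\gamma(x)+\mathbb E_x\sum_{n\ge0}f^+(M_n).$$

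*Proof.* Lemmas 2.2 and 2.6 give (c)⇒(d). Proposition 2.3 with $a=-\infty$ gives (d)⇒(a) and the formulas. The pairs in (b) belong to $\mathcal C_\psi$, so (a)⇒(b). The drift criterion is part of Lemma 2.5. It remains to prove (b)⇒(c).

Fix $b\in E$ and put $\gamma=\psi(\cdot\wedge b)$. Let $m_b\ge0$ be the rate of $(\gamma,0)$, and let $V_c$ and $S_c$ belong to $(\gamma,c)$. Note that $b\in S_c$. For each $z$, the map $c\mapsto V_c(z)$ is non-increasing and convex with values in $[\gamma(z),\psi(b)]$. It is therefore continuous on $(0,\infty)$. Set
$$\lambda(z)=\inf\{c>0:z\in S_c\}\in[0,\infty].$$
Since each $S_c$ is an upper set, $\lambda$ is non-increasing.

Take passages $(x,y)$ and $(x',y')$ with $y\le x'$. Let $z=\min(E\cap[y,\infty))$, so that $z\le x'$. If $0<c<m_b(x',y')$, then $\tau_{y'}$ beats immediate stopping at $x'$. Hence
$$m_b(x',y')\le\lambda(x')\le\lambda(z).$$
We claim that $\lambda(z)\le m_b(x,y)$, and may assume $\lambda(z)>0$. For $0<c<\lambda(z)$ we have $S_c\subseteq(z,\infty)$, so the optimal entry time is at least $\tau_y$. By the strong Markov property,
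$$\gamma(x)\le V_c(x)=\mathbb E_xV_c(Y_{\tau_y})-c\,T(x,y).$$
As $V_c\le\psi(b)$, this forces $\lambda(z)<\infty$. Since $Y_{\tau_y}\ge z$, continuity in $c$ gives $V_c(Y_{\tau_y})\to\gamma(Y_{\tau_y})$ as $c\uparrow\lambda(z)$. Bounded convergence proves the claim.

Thus $m_b(x,y)\ge m_b(x',y')$, and letting $b\uparrow\infty$ gives (c). ∎

**Remark 2.8.**

(i) By Lemma 2.6 and Proposition 2.3, concavity and the condition on the speed are needed only on $[a,\infty)$ if (2) holds. For a random walk with finite positive mean and $\psi(x)=x$, the speed is constant. This is the case behind [CS20, Theorem 2.9].

(ii) Monotonicity of $Y$ cannot be omitted. On $\mathbb N_0$ let $P(0,4)=\frac14=1-P(0,0)$ and $P(n,n+1)=1$ for $n\ge1$. For $\psi(x)=x$, drift and speed are identically $1$. But for $\gamma(x)=x\wedge2$ and $h\equiv\frac34$ we have $0\in S$ and $1\notin S$.

(iii) Condition (c) is strictly weaker than the drift condition. Let a chain on $\mathbb N_0$ step up by one with probability $\frac14$. Let it step down by one with probability $\frac14$ from odd states and $\frac12$ from positive even states, and stay put otherwise. This chain is monotone and its drift oscillates. Yet $T(n,n)\ge4+T(n-1,n-1)$, so $v(n,n)=1/T(n,n)$ decreases.

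### 2.1 Special Case: Non-increasing Drift

In this subsection $\psi(x)=x$, so the drift condition says that $\mathbb E_x|Y_1|<\infty$ and that $\mathbb E_xY_1-x$ is non-increasing. The following chains are monotone and satisfy it. Here the pairs $(\alpha_n,\beta_n)$ are i.i.d. and integrable.

- The recursion $Y_n=\alpha_nY_{n-1}+\beta_n$ with $\alpha_n\ge0$ and $\mathbb E\alpha_1\le1$.
- The reflected walk $Y_n=(Y_{n-1}+\beta_n)^+$.
- Galton–Watson processes with offspring mean at most one and integrable immigration.

We now drop Assumption 2.1, so $E$ may be bounded and $f$ may be undefined. In its place we use the basic condition of [CS20]:
$$\mathbb E_x\sup_nZ_n<\infty\quad\text{and}\quad Z_n\to-\infty\ \ \mathbb P_x\text{-a.s.},\qquad x\in E.\tag{7}$$
In this subsection $V$ is the supremum over *all* a.s. finite stopping times. We use the following standard facts; see [CRS71, Chapters 4 and 5] and [CS20, Lemma 2.2]. Under (7), the first entry time into $S$ is a.s. finite and optimal. Moreover, $V$ is the same for every filtration in which $Y$ is Markov.

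Comparing paths from two starting points is the method of [CIN11, Bau13]. The additional step below is to replace the pay-off by a tangent first.

**Theorem 2.9.** *Let $Y$ be monotone with non-increasing drift. Let $\gamma$ be concave and non-decreasing, let $h\ge0$ be non-decreasing, and assume (7). Then $V-\gamma$ is non-increasing. In particular, the problem is one-sided.*

*Proof.* Let $x<y$ in $E$ and put $w=V(y)-\gamma(y)$. We may assume $w>0$. The left derivative $k$ of $\gamma$ at $y$ is finite. It is also positive, since otherwise $\gamma\le\gamma(y)$ and $w=0$. Define
$$\tilde\gamma(z)=\begin{cases}\gamma(y)+k(z-y),&z\le y,\\ \gamma(z),&z>y.\end{cases}$$
Then $\tilde\gamma$ is $k$-Lipschitz and $\gamma\le\tilde\gamma\le\max\{\gamma,\gamma(y)\}$.

The pair $(\tilde\gamma,h)$ satisfies (7). The upper bound on $\tilde\gamma$ gives the integrability, and also the divergence on $\{A_\infty=\infty\}$. On $\{A_\infty<\infty\}$ we have $\gamma(Y_n)\to-\infty$, hence $Y_n\to-\infty$ and $\tilde\gamma(Y_n)\to-\infty$. Let $\tilde V$ be the value function of this pair.

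For $z\le y$ in $E$, run copies $Y^z\le Y^y$ with the same uniform variables, as in Lemma 2.4 but without restarts. By the drift condition, $Y^y-Y^z$ is a non-negative supermartingale. Let $\tau$ be optimal for $Y^y$ and $(\gamma,h)$. Since $h$ is non-decreasing,
$$\tilde V(z)\ge\mathbb E\Big(\gamma(Y^y_\tau)-\sum_{i=1}^\tau h(Y_i^y)\Big)-k\,\mathbb E(Y^y_\tau-Y^z_\tau)\ge V(y)-k(y-z)=\tilde\gamma(z)+w .$$
So the optimal rule for $\tilde\gamma$ stops only in $(y,\infty)$, where $\tilde\gamma=\gamma$. It follows that $\tilde V=V$, and
$$V(x)-\gamma(x)\ge\tilde V(x)-\tilde\gamma(x)\ge w.\qquad∎$$

**Proposition 2.10.** *Let $\gamma:\mathbb R\to\mathbb R$ be strictly increasing and $h:\mathbb R\to(0,\infty)$ continuous. The following are equivalent.*

*(a) The problem for $(\gamma,ch)$ is one-sided for every $c>0$ and every monotone chain with non-increasing drift on a finite subset of $\mathbb R$.*

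*(b) The function $\gamma$ is concave and $h$ is non-decreasing.*

*Proof.* Condition (7) holds for these chains, so (b)⇒(a) follows from Theorem 2.9. Assume (a).

If $\gamma$ is not concave, there are $x_1<x_2<x_3$ with $x_2=\theta x_1+(1-\theta)x_3$ and $\gamma(x_2)<\theta\gamma(x_1)+(1-\theta)\gamma(x_3)$. Let $x_1$ and $x_3$ be absorbing, and let $x_2$ jump to them with probabilities $\theta$ and $1-\theta$. This chain is monotone with zero drift. For small $c$ we have $x_1\in S$ and $x_2\notin S$, a contradiction.

Now suppose that $h(z)>h(y)$ for some $z<y$. By continuity of $h$ we may assume that the concave function $\gamma$ is differentiable at $y$, and then $\gamma'(y)>0$. Take the states $(x_0,x_1,x_2,x_3)=(z,y-\delta,y,y+\delta)$ and put $d=x_1-x_0>0$. Let
$$P(x_0,x_1)=\frac\varepsilon d,\quad P(x_1,x_0)=\frac{\varepsilon K}d,\quad P(x_1,x_2)=\frac{\varepsilon(1+K)}\delta,\quad P(x_2,x_3)=\frac\varepsilon\delta ,$$
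with the remaining mass on the diagonal. For small $\varepsilon$ this chain is monotone, and its drift is $(\varepsilon,\varepsilon,\varepsilon,0)$.

Let $G_i=\gamma(x_{i+1})-\gamma(x_i)$, and let $C_i$ be the expected $h$-cost of reaching $x_{i+1}$ from $x_i$. On its way from $x_1$ to $x_2$ the chain spends mean time $\delta/(\varepsilon(1+K))$ in $x_1$, and $K$ times as long in $x_0$. Hence, as $\varepsilon\to0$,
$$\varepsilon C_1\to\delta\,\frac{h(x_1)+Kh(z)}{1+K},\qquad\varepsilon C_2\to\delta\,h(y).$$
Also $G_i/\delta\to\gamma'(y)$ for $i=1,2$ as $\delta\to0$. Choosing first $\delta$ small, then $K$ large and then $\varepsilon$ small, we obtain $G_1/C_1<G_2/C_2$. Pick $c$ with
$$\frac{G_1+G_2}{C_1+C_2}<c<\frac{G_2}{C_2}.$$
Then $x_2\notin S$, so (a) gives $S=\{x_3\}$. This implies $V(x_1)-\gamma(x_1)=G_1+G_2-c(C_1+C_2)<0$, which is impossible. ∎

## 3 CONTINUOUS PROBLEM

In continuous time there may be no first ladder step, but the rates of passages still make sense. We show that their monotonicity produces a maximum representation. The arguments of Section 2 then apply. For general results on representations of this type we refer to [BEK04, CST13].

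### 3.1 Notation and Prerequisites

Let $X$ be a Hunt process with infinite lifetime on the closed set $E$. In particular, $X$ is strong Markov, càdlàg and quasi-left-continuous. Let $\gamma$ be continuous and non-decreasing, and put
$$A_t=\int_0^th(X_s)\,ds,\qquad Z_t=\gamma(X_t)-A_t,\qquad M_t=\sup_{s\le t}X_s.$$
Assumption 2.1 and the definitions of $\mathcal T_x$, $V$, $S$, $\tau_y$, $\sigma_y$, $T$, $R$, $m$, $v$ and $\mathcal C_\psi$ are those preceding Subsection 2.1, with $X$ in place of $Y$. Every pair $(x,y)$ with $x\in E$ and $x<y$ is a passage. If $T(x,y)=0$, then $R(x,y)=0$.

We call $X$ monotone if every transition kernel $P_t$ is monotone. We say that $\psi$ has non-increasing drift if it has this property for every $P_t$.

Under Assumption 2.1, for every $d\in\mathbb R$, almost surely
$$\tau_s\uparrow\sigma_d\ \text{ and }\ X_{\tau_s}\to X_{\sigma_d}\ \text{ as }s\uparrow d,\qquad M_t<d\ \text{ for }t<\sigma_d.\tag{8}$$
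Indeed, $\zeta=\lim_{s\uparrow d}\tau_s$ is at most $\sigma_d$, and quasi-left-continuity gives $X_\zeta=\lim X_{\tau_s}\ge d$. So $\zeta=\sigma_d$, and (8) follows.

**Lemma 3.1.** *Let Assumption 2.1 hold and put $J=E\cap[a,\infty)$. Then $m$ is decreasing on $[a,\infty)$ if and only if there is a non-increasing $f:J\to(-\infty,\infty]$ with*
$$R(x,y)=\mathbb E_x\int_0^{\tau_y}f(M_t)\,dt,\qquad x\in J,\ y\ge x.\tag{9}$$
*In that case one can take*
$$f(x)=\lim_{y\downarrow x}m(x,y).\tag{10}$$

*Proof.* If (9) holds, then $m(x,y)$ is an average of $f$ over $E\cap[x,y]$, so $m$ is decreasing on $[a,\infty)$.

Conversely, for real $s\ge a$ let $f(s)$ be the supremum of the rates of all passages starting in $[s,\infty)$. Then $f$ is non-increasing, and by hypothesis
$$f(y)\le m(x,y)\le f(x)\quad\text{for all passages with }x\ge a.\tag{11}$$
Fix $x\in J$. By (11), $f$ is finite on $(x,\infty)$.

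The functions $T(x,\cdot)$ and $R(x,\cdot)$ vanish below $x$. They are right-continuous by dominated convergence, because $\tau_y\downarrow\tau_s$ as $y\downarrow s$. The first is non-decreasing. The second is a difference of non-decreasing functions, since $X_{\tau_y}=M_{\tau_y}$. Let $\mu$ and $\nu$ be their respective Stieltjes measures. From $\{t<\tau_y\}\subseteq\{M_t\le y\}\subseteq\{t\le\tau_y\}$ we get
$$\mu(B)=\mathbb E_x\int_0^\infty1_B(M_t)\,dt .$$
So (9) amounts to $d\nu=f\,d\mu$ on $[x,\infty)$.

For $x<s<u$, the strong Markov property gives $\nu((s,u])=\mathbb E_xR(X_{\tau_s},u)$ and $\mu((s,u])=\mathbb E_xT(X_{\tau_s},u)$. As $X_{\tau_s}\ge s$, (11) yields
$$f(u)\,\mu((s,u])\le\nu((s,u])\le f(s)\,\mu((s,u]).$$
The same constants $f(u)$ and $f(s)$ work for all half-open subintervals of $(s,u]$, and hence for all its Borel subsets. Thus $\nu$ has a $\mu$-density on $(x,\infty)$, which lies in $[f(u),f(s)]$ almost everywhere on $(s,u]$. Letting $s$ and $u$ run through the rationals shows that the density equals $f$ almost everywhere outside the countable set of discontinuities of $f$.

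It remains to check $\nu(\{d\})=f(d)\mu(\{d\})$ for each $d\ge x$. By (8) for $d>x$, and trivially for $d=x$,
$$\nu(\{d\})=\mathbb E_x(Z_{\tau_d}-Z_{\sigma_d})=\mathbb P_x(X_{\sigma_d}=d)R(d,d),\qquad\mu(\{d\})=\mathbb P_x(X_{\sigma_d}=d)T(d,d).$$
Both vanish unless $(d,d)$ is a passage, and in that case (11) gives $m(d,d)=f(d)$. This proves (9).

By (9), $m(x,y)$ is the $\mu$-average of $f$ over $[x,y]$. It is therefore non-increasing and right-continuous in $y$. So the limit in (10) exists and is the supremum of the rates of the passages starting at $x$. By hypothesis it also dominates the rates of those starting above $x$. Hence it equals $f(x)$. ∎

**Proposition 3.2.** *Let Assumption 2.1 and (2) hold, and let $m$ be decreasing on $[a,\infty)$. Then the conclusions of Proposition 2.3 hold for $X$, with $f$ from (10) and with $\int_{\sigma_a}^\infty f^+(M_t)\,dt$ in place of the sum in (3).*

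*Proof.* Follow the proof of Proposition 2.3, using (9) instead of (1) and integrals instead of sums. Three points need a comment.

First, $J$ is closed, so $X$ lies in $J$ at each of the entry times used. Second, the entry time $\eta$ into a non-empty $D$ is $\sigma_d$ or $\tau_d$, where $d=\inf D$. In both cases $X_\eta=M_\eta$, $M_t\notin D$ for $t<\eta$, and $M_t\in D$ for $t>\eta$. For $\sigma_d$ this uses (8). Third, $f(x)>0$ implies $R(x,y)>0$ for some $y$ by (10). ∎

The next lemma is proved in Section 4.

**Lemma 3.3.** *Lemma 2.5 holds for a monotone Hunt process $X$ in place of $Y$.*

**Theorem 3.4.** *Let $X$ be a monotone Hunt process and let $(\psi,0)$ satisfy Assumption 2.1. The following are equivalent.*

*(a) The problem is one-sided for every pair in $\mathcal C_\psi$.*

*(b) It is one-sided for $\gamma=\psi(\cdot\wedge b)$ and $h\equiv c$, for all $b\in E$ and $c>0$.*

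*(c) The speed $v$ is decreasing.*

*(d) Every pair in $\mathcal C_\psi$ has a maximum representation (9) on $E$ with non-increasing $f$.*

*These statements hold if $\psi$ has non-increasing drift. When they hold, every pair in $\mathcal C_\psi$ has, with $f$ from (10),*
$$S=\{f\le0\},\qquad V(x)=\gamma(x)+\mathbb E_x\int_0^\infty f^+(M_t)\,dt .$$

*Proof.* The proof of Lemma 2.6 uses only (6), Assumption 2.1 and the fact that the process is at least $y$ at time $\tau_y$. By Lemma 3.3 it therefore applies to $X$. With Lemma 3.1 this gives (c)⇒(d). Lemma 3.1 and Proposition 3.2 give (d)⇒(a) and the formulas, and (a)⇒(b) is immediate.

The proof of (b)⇒(c) in Theorem 2.7 applies word for word. It uses only the strong Markov property at $\tau_y$, the relation $X_{\tau_y}\in E\cap[y,\infty)$, and $0<T(x,y)<\infty$ for passages. The drift criterion is part of Lemma 3.3. ∎

### 3.2 Discussion of the Assumptions

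Take $\psi(x)=x$ and let
$$dX_t=\beta(X_t)\,dt+dL_t,$$
where $\beta$ is Lipschitz and non-increasing and $L$ is a Lévy process with $\mathbb E|L_1|<\infty$. This includes Ornstein–Uhlenbeck processes with integrable two-sided jumps. For two solutions with ordered starting points and the same $L$, the difference stays non-negative and is non-increasing in time. So $X$ is monotone with non-increasing drift.

For these processes, $(\psi,0)$ satisfies Assumption 2.1 as soon as $\mathbb E_x\tau_y<\infty$ for all $x$ and $y$. Indeed, for $x\le y$ the overshoot is at most $1$ plus the sum of the jumps of $L$ larger than $1$ up to time $\tau_y$. This sum has mean $\mathbb E_x\tau_y\int_{(1,\infty)}z\,\Pi(dz)$, where $\Pi$ is the Lévy measure. Theorem 3.4 then applies to every pair in $\mathcal C_\psi$. Neither differentiability of $\gamma$ nor continuity of $h$ is required.

## 4 CONNECTION OF THE PROBLEMS

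We obtain the comparison of passages in continuous time from the one for discrete skeletons. The discount factor in Lemma 2.4 keeps all quantities bounded in this limit, so no moment condition on the skeletons is needed.

*Proof of Lemma 3.3.* Fix passages $(x,y)$ and $(x',y')$ with $y\le x'$, and fix $q>0$. For $\Delta=2^{-k}$ the chain $(X_{n\Delta})_{n\ge0}$ is monotone. We apply Lemma 2.4 to it with $\rho=e^{-q\Delta}$.

Let $\tau^k_y$ be the first time in $\Delta\mathbb N_0$ at which $X>y$. By right-continuity, $\tau_y^k\downarrow\tau_y$ and $X_{\tau^k_y}\to X_{\tau_y}$ as $k\to\infty$. The denominators in Lemma 2.4 therefore converge to
$$N_q=1-\mathbb E_xe^{-q\tau_y}>0,\qquad N_q'=1-\mathbb E_{x'}e^{-q\tau_{y'}}>0 .$$
Note that $N_q/q\to T(x,y)$ and $N'_q/q\to T(x',y')$ as $q\downarrow0$.

Let $g\ge0$ be bounded, continuous and non-decreasing. Multiply Lemma 2.4(a) by $\Delta$. The resulting Riemann sums converge by right-continuity and are bounded by $\|g\|_\infty/q$. Hence
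$$\frac1{N_q}\,\mathbb E_x\int_0^{\tau_y}e^{-qs}g(X_s)\,ds\le\frac1{N_q'}\,\mathbb E_{x'}\int_0^{\tau_{y'}}e^{-qs}g(X_s)\,ds .$$
Multiply by $q$ and let $q\downarrow0$. This shows that the normalized occupation measures of the two passages are stochastically ordered. The first inequality in (6) follows for every non-decreasing $h\ge0$.

If $g$ also vanishes on $(-\infty,y']$, only the last term of each sum in Lemma 2.4(a) remains. Letting $k\to\infty$, now without the factor $\Delta$, gives
$$\frac1{N_q}\,\mathbb E_x\big(e^{-q\tau_y}g(X_{\tau_y})\big)\le\frac1{N_q'}\,\mathbb E_{x'}\big(e^{-q\tau_{y'}}g(X_{\tau_{y'}})\big).$$
Multiply by $q$, let $q\downarrow0$, and then let $g\uparrow1_{(b,\infty)}$. This yields the second inequality in (6).

Finally, let $\psi$ have non-increasing drift and let $b\ge y'$. The variables in Lemma 2.4(b) lie in $[0,\psi(b)-\psi(x)]$, and $\psi$ is continuous. So $k\to\infty$ gives
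$$\frac{\mathbb E_x\big(e^{-q\tau_y}(\psi(X_{\tau_y}\wedge b)-\psi(x))\big)}{N_q}\ge\frac{\mathbb E_{x'}\big(e^{-q\tau_{y'}}(\psi(X_{\tau_{y'}}\wedge b)-\psi(x'))\big)}{N_q'}-\big(\psi(x')-\psi(x)\big).$$
Multiplying by $q$ and letting first $q\downarrow0$ and then $b\uparrow\infty$, we obtain $v(x,y)\ge v(x',y')$. ∎

## References

[Bau13] E. J. Baurdoux. A direct method for solving optimal stopping problems for Lévy processes. arXiv:1303.3465, 2013.

[BEK04] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* 32, 2004.

[CI19] S. Christensen and A. Irle. A general method for finding the optimal threshold in discrete time. *Stochastics* 91, 2019. arXiv:1710.08250.

[CIN11] S. Christensen, A. Irle and A. Novikov. An elementary approach to optimal stopping problems for AR(1) sequences. *Sequential Anal.* 30, 2011.

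[CPT12] M. Cissé, P. Patie and E. Tanré. Optimal stopping problems for some Markov processes. *Ann. Appl. Probab.* 22, 2012.

[CRS71] Y. S. Chow, H. Robbins and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, 1971.

[CS20] S. Christensen and T. Sohr. General optimal stopping with linear costs. arXiv:2001.09470, 2020.

[CST13] S. Christensen, P. Salminen and B. Q. Ta. Optimal stopping of strong Markov processes. *Stochastic Process. Appl.* 123, 2013.

[Dal68] D. J. Daley. Stochastically monotone Markov chains. *Z. Wahrsch. Verw. Gebiete* 10, 1968.

[Git79] J. C. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* 41, 1979.

[HLY14] S.-R. Hsiau, Y.-S. Lin and Y.-C. Yao. Logconcave reward functions and optimal stopping rules of threshold form. *Electron. J. Probab.* 19, 2014.

[IP04] A. Irle and V. Paulsen. Solving problems of optimal stopping with linear costs of observations. *Sequential Anal.* 23, 2004.

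[KN63] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

[LY19] Y.-S. Lin and Y.-C. Yao. One-sided solutions for optimal stopping problems with logconcave reward functions. *Adv. Appl. Probab.* 51, 2019.

[NM20] J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* 45, 2020.

[NPYZ26] K. Noba, J.-L. Pérez, K. Yamazaki and Q. Zhang. Continuous-time multi-armed bandits under random intervention times. arXiv:2603.03661, 2026.

[OÖ16] S. Oh and Ö. Özer. Characterizing the structure of optimal stopping policies. *Prod. Oper. Manag.* 25, 2016.
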